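# Safety-Critical Control of Euler–Lagrange Systems Subject to Many Slowly Moving Obstacles: A Linear Bound on the Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a velocity-limited Euler–Lagrange (EL) system with $n\ge2$ degrees of freedom must leave a commanded path in order to avoid $N$ unpredictably moving balls of radius $d_s$. The balls may overlap and cooperate. We assume that their speed is at most a small absolute fraction of the velocity limit, that the commanded speed is at most a tenth of that limit, and that the system starts at rest with enough clearance. We construct a cascade controller that is safe for all time with deviation $O(Nd_s)$. The speed fraction and the implied constant are independent of $N$ and $n$. The linear order is optimal for $n=2$. For every fixed $n$ and fixed speed ratio, it is optimal up to a power of $\log N$. The construction also shows that $\Theta(m)$ cops are needed to catch a robber of sufficiently large constant speed on the $m\times m$ grid, which proves a conjecture of Balister, Bollobás, Narayanan and Shaw in a stronger form.

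## I. Introduction

A robot that shares its workspace must give way to other bodies while staying close to its task. Control barrier functions treat this conflict by modifying a primary command [2], and for mechanical systems they are often combined with an inner velocity loop [3]. Liu, Wu, Liu and Jiang [1] developed such a cascade for Euler–Lagrange (EL) systems with a velocity limit and many ball obstacles. Their obstacles are stationary and satisfy a distance condition. They close by pointing to dynamic and interactive environments.

Independently moving obstacles need not respect any distance condition. They can form walls, shift toward the gap that the robot is approaching, and surround it. Running away may preserve safety, but abandons the task. The basic question is how much room around the commanded path is needed against $N$ obstacles when the robot's speed advantage does not grow with $N$.

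Chernous'ko [4] proved that a faster point can evade finitely many pursuers while staying near a given straight motion; see also [5]. Their constructions guarantee a clearance that is exponentially small in $N$. The quantitative question has also been studied as a game between cops of speed one and a robber of speed $R$ on the $m\times m$ grid [6]. A row of $m$ cops always wins, and $m-1$ are needed against infinite speed [10]. For speed two, Nisse and Suchan [7] showed that $\Omega(\sqrt{\log m})$ cops are needed. Balister, Bollobás, Narayanan and Shaw [8] obtained $\exp(\Omega(\log m/\log\log m))$ for large $R$, and conjectured that the answer is then $m^{1-o(1)}$. Gillott [9] proved that for speed two the answer lies between $\Omega(m^{0.03})$ and $O(m^{0.999})$.

This paper makes three contributions.

- For sufficiently slow obstacles, a moderate commanded speed and a suitable initial state, a deviation linear in $N$ suffices (Theorem 1).
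- In every fixed dimension and for every fixed speed ratio, a deviation of order $N/(\log N)^{\beta}$ is necessary (Theorem 2). A wall across a ball of radius $D$ takes about $(D/d_s)^{n-1}$ obstacles, so one might expect the order $N^{1/(n-1)}$. In fact, extra degrees of freedom do not improve the exponent.
- The conjecture of [8] holds, with the sharp order $\Theta(m)$ (Theorem 3).

Bounding the number of nearby pursuers at every scale is an idea of [8], which builds on [11], [12]. Selecting a sparse column by counting appears in [9]. Running along a barrier until it opens recalls the solutions [13], [14] of the planar angel problem. The new ingredient is a search along the *medians* of narrow lanes, which avoids losing a constant factor at each scale. The lower bound uses a discrete form of Dorronsoro's square-function estimate [15]. The inner loop uses the standard energy argument [1], [16].

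Section II formulates the problem, and Section III constructs the controller. Section IV proves the lower bound, Section V treats grids, and Section VI concludes.

*Notations.* The symbol $|\cdot|$ denotes the Euclidean or operator norm, the length of an interval, or the cardinality of a finite set. The closed ball of radius $r$ about $x$ is $B(x,r)$. The corridor $K(x,y,r)$ is the set of points within distance $r$ of the segment $[x,y]$. A path has speed at most $V$ if it is $V$-Lipschitz. A rule is causal if its output up to any time depends only on its inputs up to that time.

## II. Problem Formulation

Consider the fully actuated system
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q,\dot q,t)=u,\qquad q\in\mathbb R^n,\quad n\ge2,\tag{1}$$
where $g$ collects gravity, friction and disturbances. Let $\bar v>0$ be the velocity limit.

**Assumption 1.** The matrix $M$ is symmetric and continuously differentiable, with eigenvalues in $[\mu_1,\mu_2]$ and $\mu_1>0$. The matrix $\dot M-2C$ is skew-symmetric. The functions $C$ and $g$ are continuous and locally Lipschitz in $(q,\dot q)$, and satisfy $|C|\le\bar c$ and $|g|\le\bar g$ whenever $|\dot q|\le\bar v$.

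Only these bounds on the model will be used. Let $q_c(t)$ be the commanded path, that is, the integral of the velocity command. Let $q_{o1}(t),\dots,q_{oN}(t)$ be the obstacle centers.

**Assumption 2.** The path $q_c$ has speed at most $\bar v_c$, and each $q_{oi}$ has speed at most $\bar v_o$. The controller measures the current values of $q,\dot q,q_c$ and all $q_{oi}$.

Given a safety radius $d_s>0$, the objective is to ensure, for all $t\ge0$ and all such paths,
$$|q(t)-q_{oi}(t)|\ge d_s,\qquad i=1,\dots,N,\tag{2}$$
$$|\dot q(t)|\le\bar v,\qquad |q(t)-q_c(t)|\le D,\tag{3}$$
with the deviation $D$ as small as possible.

**Remark 1.** No separation between obstacles is assumed. Their future motion is unknown and may be chosen with full knowledge of the controller.

## III. Cascade Controller Design

The outer loop generates a reference that avoids the projections of the obstacles onto a plane. The inner loop tracks this reference.

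### A. Reference Generator to Handle Moving Obstacles

**Proposition 1.** *There are absolute constants $\kappa_0>0$ and $c_0\ge1$ with the following property. Let $V,d>0$. Let $z_c$ be a planar path of speed at most $V/4$, and let $p_1,\dots,p_N$ be planar paths of speed at most $\kappa_0V$. Suppose that*
$$\big|\{i:|p_i(0)-z_c(0)|<c_0jd\}\big|<j,\qquad j=1,\dots,N.\tag{4}$$
*Then a causal rule produces a polygonal path $z$ of speed at most $V$, starting at $z_c(0)$, such that*
$$|z(t)-p_i(t)|\ge d,\qquad |z(t)-z_c(t)|\le c_0Nd$$
*for all $i$ and all $t\ge0$.*

Throughout this subsection, $\varepsilon$ is a sufficiently small absolute constant, and the constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. Set
$$H=\varepsilon^{-5},\qquad\kappa_0=\varepsilon^{18},\qquad c_0=120\varepsilon^{-13},$$
and choose units in which $V=1$ and $d=\varepsilon^{11}/2$. Let $\nu(E)$ be the number of obstacles $p_i$ in a set $E$ at the time under discussion.

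The point $z$ is *ready at $(x,w)$* if
$$|z-x|\le w,\qquad \nu(B(z,s))\le\varepsilon s\quad\text{for }0<s\le3w.\tag{5}$$
We say that $z$ *can be steered to $(y,w)$ in time $\tau$* if a causal rule makes it ready at $(y,w)$ after at most $\tau$ time units, whatever the obstacles do. The rule must use finitely many straight moves at unit speed and keep distance at least $d$ from every obstacle.

We prove the following statement by induction on the width $w$.

> **$(P_w)$** Suppose that $z$ is ready at $(x,w)$, that $\ell=|x-y|\le Hw$, and that at this time
> $$\nu(K(x,y,w))\le w,\qquad\nu(B(y,5w))\le\varepsilon^2w.$$
> Then $z$ can be steered to $(y,w)$ in time $2\ell+5w$.

The first lemma is a Vitali covering argument. It limits how often slow obstacles can be reused.

**Lemma 1.** *Let $\phi:\mathbb R^2\to\mathbb R$ be $1$-Lipschitz. Let $J_1,\dots,J_m$ be intervals with disjoint interiors, and let times $t_1,\dots,t_m$ satisfy*
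$$\kappa_0|t_k-t_l|\le\tfrac15\operatorname{diam}(J_k\cup J_l).$$
*For each $k$, let $S_k$ be a set of at least $\lambda|J_k|$ obstacles $i$ for which $\phi(p_i(t_k))$ is within $20|J_k|$ of $J_k$. Then $\lambda\sum_k|J_k|\le203\,|\bigcup_kS_k|$.*

*Proof.* Select a longest interval $J_k$, discard all others within distance $100|J_k|$ of it, and repeat. The selected intervals carry at least $1/203$ of the total length.

Two selected intervals with $|J_k|\ge|J_l|$ have a gap $\gamma>100|J_k|$. An obstacle in $S_k\cap S_l$ would travel at least $\gamma-40|J_k|>0.6\gamma$ between the two times. It can travel at most $(\gamma+2|J_k|)/5<0.6\gamma$. Hence the selected sets are disjoint. ∎

The next two lemmas keep delays from accumulating across scales. In both, assume that $v\ge\varepsilon^{11}$ and that $(P_w)$ holds for $\varepsilon^{11}\le w\le v$.

**Lemma 2.** *If $z$ is ready at $(x,v)$, $|x-y|\le v$ and $\nu(B(y,11v))\le\varepsilon^3v$, then $z$ can be steered to $(y,v)$ in time $2v$.*

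*Proof.* If $v<\varepsilon^{-3}$, the ball is empty and $z$ goes straight to $y$.

Otherwise, repeat the step below while $|z-y|>v$. Each step will reduce $|z-y|$ by at least $1$, and by at least a ninth of its duration. Thus $|z-y|\le2v$ between steps, and the elapsed time is at most $18v$. In particular, all obstacles in $B(z,8v)$ at the start of a step come from the original set of at most $\varepsilon^3v$.

Choose the least $w\in\{1,2,4,\dots\}$ such that
$$\nu(B(z,8s))\le\varepsilon^2s\quad\text{for all }s\in[w,v].\tag{6}$$
The inequality holds for $s\in[\varepsilon v,v]$, so $w\le2\varepsilon v$.

- If $w=1$, then $B(z,8)$ is empty. Move one unit toward $y$.
- If $w\ge2$, apply $(P_w)$ from $z$ to the point of $[z,y]$ at distance $2w$ from $z$. Its counting hypotheses follow from (6). This takes time at most $9w$ and reduces $|z-y|$ by an amount in $[w,3w]$.

In both cases the new position $z'$ satisfies $\nu(B(z',s))\le\varepsilon s$ for $s\le3w$. For $3w\le s\le3v$, the obstacles in $B(z',s)$ were in $B(z,s+4w)\subset B(z,8s/3)$ before the step, so (6) gives the same bound. The bound therefore persists up to radius $3v$. This supplies the readiness needed for the next step and for the conclusion.

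The unit steps take time at most $v+1$. For each other step, let $J_k$ be the interval between the final and initial values of $|z-y|$, and let $t_k$ be its starting time. By minimality of $w$, the ball $B(z,8w)$ then contains more than $\varepsilon^2w/2\ge\varepsilon^2|J_k|/6$ obstacles. Lemma 1 with $\phi(p)=|p-y|$ gives $\sum_k|J_k|=O(\varepsilon v)$. The total time is at most $v+1+O(\varepsilon v)\le2v$. ∎

**Lemma 3.** *Suppose that $z$ is ready at $(x,v)$, that $\ell=|x-y|\le\varepsilon^{-17}v$, and that*
$$\nu(K(x,y,1.05v))\le v,\qquad\nu(K(x,y,12v))\le v/\varepsilon,\qquad\nu(B(y,6v))\le\varepsilon^2v.$$
*Then $z$ can be steered to $(y,v)$ in time $2\ell+3H^2v$.*

*Proof.* Place waypoints from $x$ to $y$ at spacing $v$, allowing a shorter last gap. Call a waypoint *quiet* if the ball of radius $12v$ about it initially contains at most $\varepsilon^3v$ obstacles. Each obstacle lies in at most $26$ of these balls, so at most $26\varepsilon^{-4}\le H-1$ waypoints are not quiet.

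If the next waypoint is quiet, use Lemma 2. Otherwise use $(P_v)$ to reach the first later waypoint that is quiet or equals $y$. The second case occurs at most $H$ times, each time over a distance at most $Hv$. The total time is at most
$$2(\ell+v)+H(2H+5)v\le2\ell+3H^2v.$$
During this time each obstacle moves by $O(\varepsilon v)<0.05v$. The initial counts therefore imply the hypotheses of Lemma 2 and $(P_v)$ whenever they are invoked. ∎

We come to the main step. By averaging, a corridor contains a much narrower lane whose density of obstacles is only slightly larger. Iterating this observation would lose a factor at every scale. However, the parts of a lane below and above its median obstacle each contain only half of its obstacles, so each part can be traversed by induction. To get from one part to the other, $z$ travels sideways below the medians of sublanes. It stops when it finds a sublane that is empty or whose median is out of line.

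**Lemma 4.** *Statement $(P_w)$ holds for every $w\ge\varepsilon^{11}$.*

*Proof.* If $w<1$, the sets $K(x,y,w)$, $B(z,3w)$ and $B(y,5w)$ contain no obstacle. Go straight to $x$ and then to $y$. The obstacles move by less than $w/2$, so the clearance is at least $w/2\ge d$, and $z$ arrives ready.

Now let $w\ge1$, and assume the statement for all widths in $[\varepsilon^{11},w/2]$. Start the clock at zero, write $z_0=z(0)$, and choose coordinates with $x=(0,0)$ and $y=(0,\ell)$. Put $v_0=\varepsilon^{11}w$. Let $A$ be the set of obstacles initially in $K(x,y,w)\cup B(z_0,3w)$. Then $|A|\le(1+3\varepsilon)w$.

**(a) Choice of a Narrow Lane**

There is a point $\xi=(a,b)$ with $|a|\le0.9w$ and $|b|\le0.3w$ such that the following hold at time zero.

1. At most $1.6v_0$ members of $A$ have abscissa within $1.25v_0$ of $a$.
2. At most $v_0/\sqrt\varepsilon$ members of $A$ have abscissa within $30v_0$ of $a$.
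3. Each of $B(x+\xi,20v_0)$ and $B(y+\xi,20v_0)$ contains at most $\varepsilon^2v_0$ members of $A$.
4. $\nu(B(y+\xi,3s))\le\varepsilon s$ for $0<s\le w$.
5. $\nu(K(z_0,x+\xi,12v_0))\le v_0$.

To see this, choose $\xi$ uniformly and apply Markov's inequality. The first count has mean at most $2.5v_0|A|/(1.8w)\le1.4v_0$, so condition 1 fails with probability at most $7/8$. The counts in conditions 2 and 3 have means $O(v_0)$ and $O(v_0^2/w)$. Their failure probabilities are $O(\sqrt\varepsilon)$ and $O(\varepsilon^9)$.

The balls in condition 4 lie in $B(y,5w)$. For $s=2^{-j}w$ the mean count is $O(\varepsilon^2s^2/w)$, so the count exceeds $\varepsilon s/2$ with probability $O(\varepsilon2^{-j})$. Summing over $j\ge0$ shows that condition 4 fails with probability $O(\varepsilon)$.

For condition 5, note that $|x+\xi-z_0|\le2w$. An obstacle at distance $r>12v_0$ from $z_0$ is counted only if $x+\xi$ lies in a sector with apex $z_0$, radius $2w$ and angle $O(v_0/r)$. This has probability $O(v_0/r)$. By (5), the ball $B(z_0,12v_0)$ and each dyadic annulus out to radius $3w$ contribute $O(\varepsilon v_0)$ to the mean. The failure probability is therefore $O(\varepsilon\log(1/\varepsilon))$.

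These probabilities sum to less than one. Fix such a $\xi$, and note that $|\xi|<0.95w$.

We will see that the whole motion lasts at most $2\ell+5w$, during which each obstacle moves by less than $\varepsilon v_0$. Also, every ball or corridor used to invoke Lemma 3 or the induction hypothesis will lie within $O(Hv_0)$ of $[z_0,x+\xi]\cup[x+\xi,y+\xi]$. Only members of $A$ can reach such sets, so it suffices to count them.

**(b) Lanes and Their Medians**

Let $I_0$ be the closed interval of length $2.4v_0$ centered at $a$. A *lane* is $I_0$ or a closed interval obtained from it by repeated halving. For a lane $I$, let $c_I$ be its center and $v_I=|I|/2.4$.

A lane is *inspected* at most once, at a time $t_I$. Inspection takes no time and records the positions of two sets:

- $S_I$, the members of $A$ with abscissa within $1.1v_I$ of $c_I$;
- $W_I$, the members of $A$ with abscissa within $20v_I$ of $c_I$.

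The lane is *light* if
$$|S_I|\le1.8v_I\quad\text{and}\quad|W_I|\le v_I/\varepsilon,\tag{7}$$
and *heavy* otherwise. We inspect $I_0$ at time zero. It is light by conditions 1 and 2.

For a light lane, let $Y_I$ be a median of the recorded ordinates of $S_I$. Thus at most half of them are strictly below $Y_I$, and at most half are strictly above. Put $Y_I=+\infty$ if $S_I$ is empty.

A height $h$ is *clear for $I$* if $B((c_I,h),20v_I)$ contains at most $\varepsilon^2v_I$ members of $A$ at time $t_I$. The integral of this count over $h$ is at most $40v_I|W_I|$. Hence the heights that are not clear have measure at most $40\varepsilon^{-3}v_I$.

We say that $z$ is *in $I$ at height $h$* if $h$ is clear for $I$ and $z$ is ready at $((c_I,h),v_I)$. Part (e) shows that a lane is used only at times $t$ with
$$0\le t-t_I\le\varepsilon^{-17}v_I.\tag{8}$$
At such times every obstacle is within $\varepsilon v_I$ of its position at time $t_I$.

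**(c) Moves Within and Between Light Lanes**

*Vertical move.* Let $h,h'$ be clear for $I$, both at most $Y_I$ or both at least $Y_I$, with $|h-h'|\le\varepsilon^{-17}v_I$. Then $z$ can go in $I$ from height $h$ to height $h'$ in time $2|h-h'|+3H^2v_I$.

Indeed, an obstacle now within $1.05v_I$ of the vertical segment was within $1.1v_I$ of it at time $t_I$, and so belongs to $S_I$. At most $|S_I|/2\le0.9v_I$ such obstacles had ordinate strictly between $h$ and $h'$. The others were within $1.1v_I$ of an endpoint, so they number at most $2\varepsilon^2v_I$. This gives the first count in Lemma 3. The other two follow from (7) and the clearness of $h'$.

*Horizontal move.* Two light lanes are *neighbors* if they are parent and child, or are adjacent and of equal length. Suppose that $z$ is in $I$ at a height $h$ that is also clear for a neighbor $I'$. Then $z$ can go to $I'$ at height $h$ in time $15v_{I'}$.

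Indeed, $z$ is within $5v_{I'}$ of $(c_{I'},h)$, and the ball of radius $8v_{I'}$ about that point now contains at most $\varepsilon^2v_{I'}$ obstacles. Since $3v_I\ge v_{I'}$, the point $z$ is ready at $(z,v_{I'})$, and $(P_{v_{I'}})$ applies.

We combine these moves as follows. Say that $z$ is at a *lower station* of $I$ if it is in $I$ at a height in $[Y_I-4H|I|,Y_I]$. Define *upper stations* by the range $[Y_I,Y_I+4H|I|]$.

Let $I,I'$ be neighbors with $Y_I$ finite, and put $L=\max\{|I|,|I'|\}$. Every interval of length $HL$ contains a height clear for both. Call the lanes *matched* if $|Y_I-Y_{I'}|\le HL$.

- **Transfer.** If they are matched, $z$ can go from a lower station of $I$ to a lower station of $I'$. Choose a common clear height at most $HL$ below $\min\{Y_I,Y_{I'}\}$, and make a vertical and a horizontal move. Upper stations are treated symmetrically.
- **Crossing.** If they are not matched, $z$ can go from a lower station of $I$ to an upper station of $I$. Choose common clear heights $h_-\in[Y_I-HL,Y_I]$ and $h_+\in[Y_I,Y_I+HL]$. They lie on the same side of $Y_{I'}$. Move in $I$ to $h_-$, switch to $I'$, move to $h_+$, and switch back.

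Each operation takes time $O(H^2L)$.

**(d) Search for a Crossing**

By conditions 3 and 5, Lemma 3 brings $z$ from $z_0$ into $I_0$ at height $b$. The height $b+\ell$ is also clear. If $Y_{I_0}\notin(b,b+\ell)$, one vertical move reaches it, and we continue with part (g). Otherwise, move to a lower station of $I_0$ and declare $I_0$ *accepted*.

Inspect the proper sublanes of $I_0$ in depth-first order, left child first, descending only into accepted lanes. Let $I$ be the accepted lane at whose lower station $z$ currently stands. Let $J$ be the lane just inspected and $\hat J$ its parent.

- If $J$ is light and matched with $\hat J$, *accept* it. If $|J|\le|I|$, transfer to $J$. Otherwise continue inspecting without moving.
- In all other cases, *reject* $J$. Transfer through the ancestors of $I$ until the current lane has length $|\hat J|$, and then transfer to $\hat J$ if it is a different lane. If $J$ is heavy, continue the search. If $J$ is light, use it to make a crossing of $\hat J$.

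Whenever a transfer between adjacent lanes is prescribed but they are not matched, make a crossing instead. After any crossing, end the search and transfer through upper stations of the ancestors to an upper station of $I_0$. This is possible because every accepted sublane is matched with its parent.

To check that all prescribed moves are between neighbors, we use the following invariant:

> At each inspection, the left endpoint of $J$ belongs to $I$, and either $\hat J=I$ or $|\hat J|>|I|$.

It holds initially. After an acceptance, the next lane is the left child of $J$, and the invariant holds whether or not $z$ moved. After a heavy $J$, the current lane is $\hat J$. The next lane starts at the right endpoint of $J$, and its parent contains $\hat J$, so the invariant holds again.

Consequently, an accepted $J$ with $|J|\le|I|$ is a child of $I$ or an adjacent lane of equal length. At a rejection, the lane reached by ascending equals $\hat J$ or is adjacent to it.

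An accepted lane has a finite median, so $v_I\ge1/1.8$ by (7). The search is therefore finite, and all widths used lie in $[\varepsilon^{11},v_0]$, where the induction hypothesis applies. Summing the matching conditions gives $|Y_I-Y_{I_0}|\le2H|I_0|$ for accepted lanes. This proves the location claim in part (a).

**(e) Duration of the Search**

Lane lengths double along an ascent and halve along a sequence of acceptances. Thus, after any lane $J$ is inspected in the search, the next rejection (or the last inspection) occurs within time $O(H^2|J|)$. For accepted $J$, this is a geometric sum over its left descendants. For rejected $J$, the point ascends to $\hat J$ and then visits lanes of successively halving lengths, none longer than $\hat J$.

The heavy lanes are found from left to right and tile an initial part of $I_0$. Summing gives
$$|t_J-t_{J'}|=O(H^2)\operatorname{diam}(J\cup J')\quad\text{for heavy }J,J'.\tag{9}$$
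Likewise, the search and the final ascent take time $O(H^2v_0)$. For every inspected $I\ne I_0$, the last inspection of a lane contained in $I$ occurs by time $t_I+O(H^2|I|)$.

After that inspection, $I$ can be used only in three stages:

1. the motion triggered by that inspection;
2. the next motion, which starts in a lane contained in $I$ and either ends in a crossing or leaves all such lanes permanently;
3. the final ascent, if it follows one of these two motions.

The first stage takes time $O(H^2|I|)$. Each of the others is an ascent, possibly empty, followed by at most two operations at the scale of its last lane. It is therefore finished with $I$ after time $O(H^2|I|)$. Since $H^2=\varepsilon^{-10}$, this proves (8) for $I\ne I_0$.

The approach to $I_0$ has length at most $2w$. The vertical moves in $I_0$ before and after the search have total length $\ell+O(Hv_0)$. The total time is thus at most
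$$4w+2\ell+O(H^2v_0)\le2\ell+5w.\tag{10}$$
This is $O(\varepsilon^{-16}v_0)$, which proves (8) for $I_0$ and the time claim in part (a). The bound needed to start each move uses only the durations of earlier moves, so the argument is an induction over the moves.

**(f) Success of the Search**

Suppose that no crossing occurs. Then the heavy lanes tile $I_0$.

Consider first those with $|W_J|>v_J/\varepsilon$. All members of these sets $W_J$ are counted in condition 2. By (9), Lemma 1 applies with $\phi$ the abscissa and $\lambda=1/(2.4\varepsilon)$. These lanes therefore have total length $O(\sqrt\varepsilon\,v_0)\le0.1|I_0|$.

Every other heavy lane has $|S_J|>1.8v_J=0.75|J|$. The abscissas recorded in $S_J$ lie in $J$, at least $|J|/24$ from its endpoints. An obstacle in both $S_J$ and $S_{J'}$ would thus travel at least $\operatorname{diam}(J\cup J')/24$ between the inspections. By (9), it travels only $O(\varepsilon^8)\operatorname{diam}(J\cup J')$. These sets are therefore disjoint, and together they contain at least
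$$0.75\cdot0.9\cdot2.4\,v_0=1.62\,v_0$$
obstacles. All of them are counted in condition 1, a contradiction.

Hence $z$ reaches an upper station of $I_0$, and a vertical move takes it to height $b+\ell$.

**(g) Readiness on Arrival**

Now $z$ is ready at $(y+\xi,v_0)$. Thus $|z-y|\le w$, and the count in (5) holds for $s\le v_0$. For $v_0\le s\le w$, the obstacles in $B(z,s)$ started in $B(y+\xi,3s)$, so condition 4 applies. For $w\le s\le3w$, they started in $B(y,5w)$ and number at most $\varepsilon^2w$. Hence $z$ is ready at $(y,w)$, and (10) completes the induction. ∎

*Proof of Proposition 1.* Take $w=N/\varepsilon^2$. The counting hypotheses of $(P_w)$ then hold everywhere and at all times. By (4), $z$ is ready at $(x_0,w)$ at time $t_0=0$, where $x_0=z_c(0)$.

When $z$ becomes ready at $(x_j,w)$ at time $t_j$, choose $x_{j+1}$ among the two points $z_c(t_j)\pm(3w,0)$ so that $\ell_j=|x_{j+1}-x_j|\ge3w$, and apply $(P_w)$. Then $\ell_0=3w$ and
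$$\ell_j\le6w+\tfrac14(2\ell_{j-1}+5w),$$
so $\ell_j\le15w\le Hw$ for all $j$. Each passage lasts between $w$ and $35w$, so $z$ is defined for all time. We have $|z-z_c|\le13w$ at the times $t_j$, and hence $|z-z_c|\le60w=c_0Nd$ always. ∎

### B. Velocity-Tracking Control Law

Given a reference path $q_r$, define
$$v^*=-\frac{\bar v}{d_s}(q-q_r),\qquad\tilde v=\dot q-v^*,\qquad u=-k_D\tilde v,\tag{11}$$
where
$$k_D>\frac{4F}{\bar v}\sqrt{\frac{\mu_2}{\mu_1}},\qquad F=\bar g+\bar c\,\bar v+\frac{2\mu_2\bar v^2}{d_s}.\tag{12}$$

**Proposition 2.** *Under Assumption 1, let $q_r$ have speed at most $\bar v/2$, and let $q(0)=q_r(0)$ and $\dot q(0)=0$. Then the solution of (1), (11), (12) exists for all $t\ge0$ and satisfies*
$$|q-q_r|\le\tfrac34d_s,\qquad|\dot q|\le\bar v,\qquad|u|\le\tfrac14k_D\bar v.$$

*Proof.* Let $E=\frac12\tilde v^TM\tilde v$, so that $E(0)=0$. Consider an initial time interval on which $E\le\mu_1\bar v^2/32$. There $|\tilde v|\le\bar v/4$. The error $e=q-q_r$ satisfies
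$$\dot e=-(\bar v/d_s)e+\tilde v-\dot q_r,$$
so $|e|\le3d_s/4$. It follows that $|v^*|\le3\bar v/4$, $|\dot q|\le\bar v$ and $|\dot v^*|\le2\bar v^2/d_s$. By skew-symmetry, almost everywhere,
$$\dot E=\tilde v^T(u-g-Cv^*-M\dot v^*)\le|\tilde v|\,(F-k_D|\tilde v|).$$
Hence $E\le\mu_2F^2/(2k_D^2)<\mu_1\bar v^2/32$ on this interval. By continuity the bounds persist, and they exclude finite escape. ∎

### C. Synthesis of the Inner-Outer-Loop Controller

**Theorem 1.** *There are absolute constants $\kappa>0$ and $c_1\ge1$ with the following property. Let Assumptions 1 and 2 hold with*
$$\bar v_o\le\kappa\bar v,\qquad\bar v_c\le\bar v/10,$$
*and let $q(0)=q_c(0)$ and $\dot q(0)=0$. Suppose that some $\Pi\in\mathbb R^{2\times n}$ with orthonormal rows satisfies*
$$\big|\{i:|\Pi(q_{oi}(0)-q(0))|<c_1jd_s\}\big|<j,\qquad j=1,\dots,N.\tag{13}$$
*Then a causal reference generator together with (11), (12) guarantees (2) and (3) with*
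$$D=c_1Nd_s,$$
*and $|u|\le k_D\bar v/4$. A matrix satisfying (13) exists whenever all obstacles start at distance at least $3c_1\sqrt n\,Nd_s$ from $q(0)$.*

*Proof.* Put $\kappa=0.4\kappa_0$ and $c_1=2c_0+1$. Apply Proposition 1 with $V=0.4\bar v$, $d=2d_s$, $p_i=\Pi q_{oi}$ and $z_c=\Pi q_c$. Set
$$q_r=\Pi^Tz+(q_c-\Pi^T\Pi q_c).$$
This path starts at $q(0)$ and has speed at most $V+\bar v_c\le\bar v/2$. Moreover,
$$|q_r-q_{oi}|\ge|z-p_i|\ge2d_s,\qquad|q_r-q_c|=|z-z_c|\le2c_0Nd_s.$$
Proposition 2 gives the claimed bounds.

The last assertion is immediate for $n=2$. For $n\ge3$, choose the plane of $\Pi$ uniformly. For a unit vector $e$ and $0\le s\le1$,
$$\Pr(|\Pi e|\le s)=1-(1-s^2)^{(n-2)/2}\le ns^2.$$
If (13) fails for some $j\in[2^k,2^{k+1})$, then at least $2^k$ obstacles project within $2^{k+1}c_1d_s$ of $\Pi q(0)$. By Markov's inequality this has probability at most $4\cdot2^k/(9N)$. The sum over $2^k\le N$ is less than one. ∎

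**Remark 2.** The gain $k_D$ and the force bound do not depend on $N$. The reference generator has memory, unlike the outer loop of [1]. The proof gives an extremely small $\kappa$ and an extremely large $c_1$, so Theorem 1 establishes a scaling law and does not provide a practical tuning.

## IV. A Lower Bound on the Deviation in Every Dimension

The next result applies to all controllers and uses only the velocity limit. A path of bounded speed is well predicted by linear extrapolation at all but a few scales. Each obstacle guesses a collision time and the errors at those few scales.

**Theorem 2.** *Let $q_c\equiv0$, $\bar v_o>0$, $k=\min\{1,\bar v_o/\bar v\}$ and $\beta=\lfloor432/k^2\rfloor$. There is a constant $c_2$, depending only on $n$ and $k$, with the following property. If $D\ge d_s$ and*
$$N\ge c_2\frac D{d_s}\Big(\log_2\frac{2D}{d_s}\Big)^{\beta},$$
*then, from any initial positions, the obstacles have a causal strategy under which every trajectory satisfying (3) violates (2). For $n=2$, the condition $N\ge2D/d_s+1$ suffices.*

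*Proof.* For the planar assertion, place the obstacles at spacing at most $d_s$ on a segment of length $2D$, and sweep it across $B(0,D)$. At some time $q$ lies on the segment, within $d_s/2$ of an obstacle.

In general, choose units with $d_s=\bar v=1$. Send all obstacles to the origin and restart the clock. Put $\delta=k/6$, and let $T=2^m$ be the least power of two with $T\ge3D/k$.

**(a) A Predictable Time**

For integers $t\in(2T,3T]$ and $0\le j\le m$, define
$$\hat q_j(t)=2q(t-2^j)-q(t-2^{j+1}),\qquad e_j(t)=2^{-j}\big(q(t)-\hat q_j(t)\big).$$
Then $|e_j(t)|\le2$. Let $a_0(t)=q(t)-q(t-1)$ for $1\le t\le3T$, and let $a_0(t)=0$ at all other integers. Define
$$a_{j+1}(t)=\tfrac12\big(a_j(t)+a_j(t-2^j)\big).$$
For $2^j\le t\le3T$ we have $a_j(t)=2^{-j}(q(t)-q(t-2^j))$. Hence $e_j(t)=a_j(t)-a_j(t-2^j)$. The parallelogram law in $\ell^2(\mathbb Z;\mathbb R^n)$ gives
$$\sum_{t=2T+1}^{3T}\sum_{j=0}^m|e_j(t)|^2\le4\sum_{j=0}^m\big(\|a_j\|^2-\|a_{j+1}\|^2\big)\le12T.$$
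For some $t$, therefore, at most $\beta$ indices $j$ satisfy $|e_j(t)|>\delta$.

**(b) Assignment of the Obstacles**

Let $\Gamma$ be a $\delta$-net of $B(0,2)$ with $|\Gamma|\le(1+4/\delta)^n$. Assign one obstacle to each integer $t\in(2T,3T]$ and each sequence $\eta_0,\dots,\eta_m\in\Gamma\cup\{0\}$ with at most $\beta$ nonzero terms. This requires at most
$$T\big(1+(m+1)|\Gamma|\big)^\beta\le c_2D(\log_22D)^\beta$$
obstacles. At time $t-2^j$, for $j=m,\dots,0$, the obstacle heads at speed $k$ toward
$$b_j=\hat q_j(t)+2^j\eta_j,$$
stopping if it arrives. This uses only samples of $q$ already observed.

**(c) Collision**

By part (a), some obstacle has $|\eta_j-e_j(t)|\le\delta$ for every $j$. Its targets satisfy $|b_j-q(t)|\le\delta2^j$. Therefore
$$|b_m|\le D+\delta T\le k2^{m-1},\qquad|b_j-b_{j+1}|\le3\delta2^j=k2^{j-1}.$$
It has at least $2^{j-1}$ time units to reach $b_j$, so it reaches every target. At time $t$ it is at $b_0$, within $\delta<1$ of $q(t)$. ∎

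**Remark 3.** For large $N$, every safe controller thus needs $D\ge cNd_s/(\log N)^\beta$, where $c>0$ depends only on $n$ and $k$. In the setting of Theorem 1 with a fixed positive speed ratio, the optimal deviation is $\Theta(Nd_s)$ for $n=2$ and $N^{1+o(1)}d_s$ for each fixed $n\ge3$.

## V. Application to Pursuit on Grids

Consider the game of [6], [8] on the grid $\{1,\dots,m\}^n$. The cops choose their vertices, and then the robber chooses his. In each round, every cop moves along at most one edge, and then the robber moves along at most $R$ edges, avoiding occupied vertices. Let $f_{R,n}(m)$ be the least number of cops that can force capture.

**Theorem 3.** *There are absolute constants $R_0$ and $c>0$ such that $f_{R,n}(m)\ge cm$ for all $R\ge R_0$ and $n\ge2$. In particular, $f_{R,2}(m)=\Theta(m)$ for $R\ge R_0$. For every fixed $R$ and $n$, one also has $f_{R,n}(m)\le m(\log m)^{O(1)}$ as $m\to\infty$.*

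*Proof.* **(a) Lower Bound**

The robber can stay in a coordinate plane and avoid the projections of the cops, so assume $n=2$. Let there be $1\le N\le cm$ cops, with $c$ small. Interpolate their moves linearly, with round $j$ occupying the time interval $[j-1,j]$. We apply Proposition 1 with $V=1/\kappa_0$, $d=4$ and a constant path $z_c$.

Choose $z_c$ uniformly in the central square of side $m/2$. By Markov's inequality, the probability that at least $2^l$ cops start within $2^{l+1}c_0d$ of it is $O(c_0^2N2^l/m^2)$. The sum over $2^l\le N$ is $O(c_0^2c^2)<1$, so some choice satisfies (4). For small $c$, the resulting path $z$ stays inside the grid, at distance at least $2$ from its boundary.

The robber starts at $z(0)$, rounded coordinatewise by $s\mapsto\lfloor s+\frac12\rfloor$. After the cops' $j$-th move, $z$ is determined on $[j-1,j]$. Sample it at $\lceil V\rceil+1$ equally spaced times, including the endpoints, and round the samples. Consecutive vertices differ by at most one in each coordinate, so the robber can follow them using at most $R_0=2\lceil V\rceil$ edges.

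Every visited vertex is at distance less than $2$ from some $z(t)$ with $t\in[j-1,j]$. After moves $j$ and $j+1$, cop $i$ is within $2$ of $p_i(t)$. Since $|z(t)-p_i(t)|\ge4$, the robber is never blocked or caught. The same estimate covers the first cop move. For $n=2$, a row of $m$ cops gives the matching upper bound.

**(b) Upper Bound**

Interpolate the robber's positions linearly. This path has speed at most $R$ and stays in a ball of radius $m\sqrt n$. Run the strategy of Theorem 2 with $d_s=1$ and virtual obstacles of speed $1/\sqrt n$, started at grid vertices. It uses $m(\log m)^{O(1)}$ obstacles, each moving at most $1$ per round in the $\ell^1$ norm.

Give each obstacle a leader in $\mathbb Z^n$, starting at the same vertex. In round $j+1$, the leader steps so as to be within $\ell^1$ distance $n$ of the obstacle's position at time $j$. This is possible because any $\ell^1$ distance greater than $n$ can be reduced by $1$ in one step.

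Place a cop at every integer offset of norm at most $R+n+2$ from each leader, clamping its coordinates to the grid. A virtual collision occurs in some interval $[j-1,j]$. After the cops' next move, the robber is within $R+n+2$ of the corresponding leader, so a cop occupies his vertex. ∎

**Remark 4.** Theorem 3 implies Conjecture 1.2 of [8]. A restriction on $R$ in the linear bound is necessary, because $f_{2,2}(m)=O(m^{0.999})$ by [9].

## VI. Conclusions

Under the speed and initial conditions of Theorem 1, an uncertain EL system can avoid $N$ arbitrarily coordinated ball obstacles forever, while staying within $O(Nd_s)$ of its commanded path and using a force bound independent of $N$. The linear order is optimal in the plane, and optimal up to logarithmic factors in each fixed higher dimension. The smallest speed advantage that permits a linear bound, and the exact logarithmic factor for $n\ge3$, are not determined here.
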